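\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\area}{\operatorname{area}}

\title{Adaptivity without function values in nonconvex optimization:\\
a (sharp) obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A univariate function with the same slope at every iterate is used to
show that no deterministic method which evaluates only gradients can
match tuned gradient descent on nonconvex problems of unknown
smoothness. The attainable complexity bounds are characterized up to an
absolute constant. The loss is logarithmic in the uncertainty for
general methods and linear for stepsize rules, among which AdaGrad's
bound cannot be improved, even by a logarithm. Adaptive gradient descent
(AdGD) is shown to have an attracting cycle on a coercive polynomial.
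Multiplying a suitable curvature-based stepsize by a uniform random
number removes the loss.
\end{abstract}

{\small
\textbf{Keywords:} adaptive stepsizes, price of adaptivity, AdaGrad,
machine learning, objective-function-free nonconvex optimization.
}

\section{Introduction}

This note determines how well a method can adapt to the unknown
smoothness of a nonconvex objective if, like most training methods in
machine learning, it makes no use of the objective's values. We consider
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)
\end{equation}
with starting point $x_0=0$, and write $f\in\F(L,\Delta)$ when
$\nabla f$ is $L$-Lipschitz continuous and $f(0)-\inf f\le\Delta$, the
dimension $n$ being arbitrary. A \emph{gradient-only method} computes each
point $x_{k+1}$ from the gradients $g_i=\nabla f(x_i)$, $i\le k$. It is
deterministic unless stated otherwise. It may know the target accuracy
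$\eps$, but it is told neither $L$ nor $\Delta$. Its complexity and the
associated leading coefficient are
\begin{equation}\label{NK}
N(\eps;L,\Delta)=\sup_{f\in\F(L,\Delta)}\inf\{k:\|g_k\|<\eps\},
\qquad
K(L,\Delta)=\limsup_{\eps\to0}\,\eps^2N(\eps;L,\Delta).
\end{equation}
Both are nondecreasing in $L$ and $\Delta$. Since $K$ ignores terms of
lower order in $\eps^{-1}$, a lower bound on $K$ cannot be evaded by
allowing such additive overheads. The standard inequality
\begin{equation}\label{descent}
f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12L\|s\|^2
\end{equation}
gives $K\le2L\Delta$ for gradient descent with the tuned stepsize $1/L$,
and this order is optimal \cite{CDHS20}. If function values are
available, backtracking attains the same order without knowing $L$, and
linesearch-free rules which estimate $L$ from function values have also
been analysed \cite{LanLiXu24}.

On convex problems, function values are not needed for this purpose.
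Malitsky and Mishchenko \cite{MM20} showed that the AdGD algorithm
\begin{equation}\label{adgd}
x_{k+1}=x_k-\lambda_kg_k,\qquad
\lambda_k=\min\left\{\sqrt{1+\theta_{k-1}}\,\lambda_{k-1},\;
\frac{\|x_k-x_{k-1}\|}{2\|g_k-g_{k-1}\|}\right\},\qquad
\theta_k=\frac{\lambda_k}{\lambda_{k-1}},
\end{equation}
initialized with any $\lambda_0>0$ and $\theta_0=+\infty$, has the convex
rate of tuned gradient descent. They posed nonconvex guarantees as an
open problem. The question is thus whether \eqref{adgd}, or any other
gradient-only method, achieves $K=O(L\Delta)$. The known guarantees are
weaker. The norm version of AdaGrad has $K=O(L^2\log^2(eL)+\Delta^2)$ for
$L,\Delta\ge1$ \cite{WWB20} (see \cite{GJT26} for related methods), while
searching over a grid of stepsizes costs logarithmic factors
\cite{AK24,KJ24}. It does not seem to be known whether either loss is
necessary. The lower bounds on the price of adaptivity in
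\cite{CH24,AK24,KJ24} rely on noisy gradients, and those of
\cite{YLFH23,HYLH24} concern particular algorithms. So do the examples of
\cite{PB24,VP24}, which are set in the class of locally Lipschitz
gradients and send the iterates of several rules, AdGD among them, to
infinity.

Our starting point is Toint's example for ADAM \cite{Toint23}, in which
the algorithm receives a constant gradient while Hermite interpolation
between the iterates cancels the expected decrease. Chewi, Bubeck and
Salim \cite{CBS23} used the same device, with the interpolant adopted
below, to prove a lower bound for known $L$ and $\Delta$. What we add is
that the resulting run does not depend on $(L,\Delta)$, so that a single
sequence of points must answer for all classes simultaneously. This
settles the question in the negative and identifies what is attainable
instead. For instance, suppose that $L$ and $\Delta$ are known only to lie
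in $[1,\kappa]$, and call $\sup K(L,\Delta)/(L\Delta)$ over this range the
\emph{price} of a method. We obtain the following bounds on the best
price.
\begin{center}
\begin{tabular}{lccc}
gradient-only methods & lower bound & upper bound & Section\\\hline
all deterministic methods & $\frac12\log\kappa$ & $32(1+\log\kappa)$ & \ref{s-area}\\[1pt]
deterministic stepsize rules & $\kappa/4$ & $2\kappa$ & \ref{s-forward}\\
randomized stepsize rules (in expectation) & & $4$ & \ref{s-random}
\end{tabular}
\end{center}
Section~\ref{s-forward} also shows that AdaGrad's bound is unimprovable
among stepsize rules. Section~\ref{s-adgd} shows that AdGD can fail even
with bounded iterates, on a polynomial, and from an open set of
initializations.

\section{The example}\label{s-example}

Fix a gradient-only method and $\eps>0$, and let $n=1$. We first record
the points $x_0=0,x_1,x_2,\ldots$ which the method produces when it is
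told that
\begin{equation}\label{const}
g_k=-\eps\qquad(k\ge0).
\end{equation}
We then construct, for any $m\ge0$ and $L>0$, a function for which these
answers are true up to iteration $m$. Let $0=y_0<y_1<\cdots<y_r$ be the
distinct nonnegative values among $x_0,\ldots,x_m$, so that $r\le m$, and
put $d_i=y_i-y_{i-1}$. Let $\omega(u)$ be the distance from $u$ to
$(-\infty,0]\cup\{y_1,\ldots,y_r\}$, and define
\begin{equation}\label{fdef}
f(t)=-\eps t+L\int_0^t\omega(u)\,du .
\end{equation}
The derivative $f'=-\eps+L\omega$ is $L$-Lipschitz continuous and equals
$-\eps$ at $x_0,\ldots,x_m$. When applied to $f$, the method therefore
generates these points, and none of them satisfies $|g_k|<\eps$.

It remains to bound $f$ from below. The integral of $\omega$ over
$[y_{i-1},y_i]$ is $d_i^2/4$, so that $\min_jf(y_j)=-D_m(L)$, where
\begin{equation}\label{Ddef}
D_m(L)=\max_{0\le j\le r}\ \sum_{i=1}^j\Big(\eps d_i-\tfrac14Ld_i^2\Big)\ge0 .
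\end{equation}
On the first half of $[y_j,y_{j+1}]$, and on $[y_r,\infty)$ for $j=r$, we
have
\[
f(t)=f(y_j)-\eps(t-y_j)+\tfrac12L(t-y_j)^2\ge f(y_j)-\frac{\eps^2}{2L}.
\]
On the second half of $[y_j,y_{j+1}]$ the function is concave, and is
thus smallest at an endpoint. It is nonnegative for $t\le0$. Hence
$f(0)-\inf f\le D_m(L)+\eps^2/(2L)$. If $N(\eps;L,\Delta)\le m$, this
function cannot belong to $\F(L,\Delta)$. We conclude that
\textit{the points generated by \eqref{const} satisfy, for all $m$, $L$
and $\Delta$,}
\begin{equation}\label{key}
N(\eps;L,\Delta)\le m
\quad\Longrightarrow\quad
D_m(L)\ge\Delta-\frac{\eps^2}{2L}.
\end{equation}

\section{Arbitrary methods}\label{s-area}

We now integrate \eqref{key} with respect to $L$. Whatever the length
$d>0$ of a gap,
\[
\int_0^\infty\max\big\{0,\eps d-\tfrac14Ld^2\big\}\,dL=2\eps^2,
\qquad\mbox{and therefore}\qquad
\int_0^\infty D_m(L)\,dL\le2m\eps^2 .
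\]
Let $t'>t>0$, take $m=\lfloor t'\eps^{-2}\rfloor$ and let $\eps$ tend to
zero along a sequence. If $K(L,\Delta)\le t$, then $N(\eps;L,\Delta)\le m$
eventually, and \eqref{key} gives $\Delta\le\liminf D_m(L)$. The set
$\{K\le t\}$ thus lies under the graph of $\liminf D_m$, whose integral is
at most $2t'$ by Fatou's lemma. Letting $t'$ decrease to $t$, we obtain
\begin{equation}\label{arealaw}
\area\{(L,\Delta):K(L,\Delta)\le t\}\le2t\qquad\mbox{for all }t>0 .
\end{equation}

A suitably weighted grid search shows that there is no other
restriction. Let $B:(0,\infty)^2\to(0,\infty]$ be nondecreasing in each
variable, with $\area\{B\le t\}\le t$ for all $t>0$. For $i\in\mathbb{Z}$,
put $h_i(t)=\sup\{\Delta:B(2^i,\Delta)\le t\}$, where $\sup\emptyset=0$.
The rectangles $(2^{i-1},2^i]\times(0,h_i(t))$ are disjoint subsets of
$\{B\le t\}$, whence $\sum_i2^ih_i(t)\le2t$. Let \emph{stage $t$} consist
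in performing, for each $i$,
\[
m_i=\lfloor2^{i+2}h_i(t)\,\eps^{-2}\rfloor
\]
gradient steps from $x_0$ with stepsize $2^{-i-1}$. This requires at most
$8t\eps^{-2}$ new gradients in total. Suppose that $f\in\F(L,\Delta)$ and
$B(L,\Delta)\le t$, and choose $i$ with $2^i\le L<2^{i+1}$, so that
$h_i(t)\ge\Delta$. If all $m_i+1$ points of run $i$ had gradient norm at
least $\eps$, then \eqref{descent} would give
$(m_i+1)2^{-i-2}\eps^2\le\Delta$, contradicting the definition of $m_i$.
Executing the stages $t=\eps^2,2\eps^2,4\eps^2,\ldots$ in turn therefore
yields $N(\eps;L,\Delta)\le\max\{16,32B(L,\Delta)\eps^{-2}\}$. We have
proved the following.

\medskip\noindent
\textbf{(A)} \textit{Every deterministic gradient-only method satisfies
\eqref{arealaw}. Conversely, for every nondecreasing $B$ such that
$\area\{B\le t\}\le t$ for all $t>0$, some deterministic gradient-only
method has $K\le32B$. In particular, since the region under a hyperbola
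has infinite area, no such method has $K=O(L\Delta)$.}

\medskip
The first line of the table follows. If the price on $[1,\kappa]^2$ is
$\rho$, then $\{K\le\rho\kappa\}$ contains the region $1\le L\le\kappa$,
$0<\Delta\le\kappa/L$, whose area is $\kappa\log\kappa$. Thus
$\rho\ge\frac12\log\kappa$. For the upper bound, take
$B=(1+\log\kappa)\max\{L,1\}\Delta$ for $L\le\kappa$ and $B=\infty$
otherwise. When no range is known, the variables $L\Delta$ and
$\log(L/\Delta)$, for which the Jacobian is constant, show that a
multiple of $L\Delta\,(p+|\log(L/\Delta)|)^p$ is attainable for every
$p>1$, but not for $p=1$.

\section{Stepsize rules}\label{s-forward}

The method just described returns to $x_0$ again and again, which
training algorithms do not do. Let us call a method \emph{forward} if the
steps $s_k=x_{k+1}-x_k$ which it takes under \eqref{const} are
nonnegative. This includes every \emph{stepsize rule}
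$x_{k+1}=x_k-\lambda_kg_k$, where $\lambda_k\ge0$ is an arbitrary function
of $g_0,\ldots,g_k$ and $\eps$, monotone in $k$ or not. It also includes
ADAM and the heavy-ball and Nesterov methods. Writing
\[
A_k=\eps\sum_{i<k}s_i\qquad\mbox{and}\qquad Q_k=\sum_{i<k}s_i^2,
\]
we see from \eqref{key} that, for a forward method with finite
$N(\eps;L,\Delta)$,
\begin{equation}\label{fkey}
A_k-\tfrac14LQ_k\ge\Delta-\frac{\eps^2}{2L}
\qquad\mbox{for some }k\le N(\eps;L,\Delta).
\end{equation}

This inequality has two direct consequences. For the first, use the same
numbers $s_k$ in the normalized iteration
$x_{k+1}=x_k-s_kg_k/\|g_k\|$, applied in any dimension to
$f\in\F(L/2,\Delta)$. If $\|g_i\|\ge\eps$ for all $i\le k$, with $k$ as in
\eqref{fkey}, then \eqref{descent} gives
$f(x_0)-f(x_k)\ge A_k-\frac14LQ_k$ and $f(x_k)-\inf f\ge\eps^2/L$. These
bounds add up to more than $\Delta$, which is impossible.

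For the second, suppose that a forward method has price $\rho<\kappa/4$
on $[1,\kappa]^2$. For small $\eps$, let $k$ be given by \eqref{fkey} with
$(L,\Delta)=(\kappa,1)$. Since $\eps s-\frac14\kappa s^2\le\eps^2/\kappa$
for all $s$, we have $k\eps^2\ge\kappa-\eps^2/2$. Along some sequence
$\eps\to0$, the product $k\eps^2$ therefore converges to a limit
$t\in[\kappa,\rho\kappa]$. The Cauchy--Schwarz inequality and \eqref{fkey}
give $A_k^2\le k\eps^2Q_k\le4k\eps^2A_k/\kappa$, so that
$\limsup A_k\le4t/\kappa$. Now pick $\rho'\in(\rho,\kappa/4)$ and put
$\Delta=t/\rho'\in[1,\kappa]$. Then $K(1,\Delta)\le\rho\Delta<t$, whence
$N(\eps;1,\Delta)\le k$ eventually. As $A_i$ is nondecreasing in $i$,
\eqref{fkey} for the class $\F(1,\Delta)$ yields
$\liminf A_k\ge t/\rho'>4t/\kappa$, a contradiction. Thus:

\medskip\noindent
\textbf{(B)} \textit{For every forward method and every $\eps$, there are
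steplengths, fixed in advance, for which normalized gradient descent
needs at most $N(\eps;2L,\Delta)$ iterations on $\F(L,\Delta)$,
simultaneously for all $L$ and $\Delta$. Moreover, every forward method
has price at least $\kappa/4$ on $[1,\kappa]^2$.}

\medskip
Gradient descent with the pessimistic stepsize $1/\kappa$ has price at
most $2\kappa$. By this measure, no use of gradient differences to
estimate curvature can gain more than a factor of eight.

We next determine how a forward method can trade its dependence on $L$
against its dependence on $\Delta$ when no range is known. Let
$(L_j)_{j\ge0}$ and $(\Delta_j)_{j\ge0}$ be positive and nondecreasing. We
ask that $K(L_j,\Delta_j)$ be of order $2^j$ for all $j$, and define
\begin{equation}\label{mu}
U_j=\sum_{i\le j}2^{-i}\Delta_i^2,\qquad
V_j=\sum_{i\ge j}2^{-i}L_i^2,\qquad
\mu=\sup_{j\ge0}\sqrt{U_jV_j}\in(0,\infty].
\end{equation}
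(The quantity $\mu$ has the form of Muckenhoupt's constant for weighted
Hardy inequalities \cite{Muck72}.)

Suppose first that a forward method has $K(L_j,\Delta_j)<\rho2^j$ for all
$j$. Fix $J$, and put $m=\lceil\rho\eps^{-2}\rceil$ and
$\hat\rho=m\eps^2$. Take $\eps$ so small that $\eps^2<2L_0\Delta_0$ and
$N(\eps;L_j,\Delta_j)\le2^jm$ for $j\le J$. For these $j$, let $k_j\le2^jm$
be the first index satisfying the inequality in \eqref{fkey} for
$(L_j,\Delta_j)$. That inequality becomes more demanding as $j$ grows, so
$k_j$ is nondecreasing. With $a_j=A_{k_j}$, we have
\begin{equation}\label{aj}
a_j\ge\Delta_j-\frac{\eps^2}{2L_j}>0
\qquad\mbox{and}\qquad
a_j\ge\tfrac14L_jQ_{k_j}.
\end{equation}
Hardy's inequality \cite[Theorem~326]{HLP52} states that
\[
\sum_{\nu\ge1}\Big(\frac1\nu\sum_{k<\nu}c_k\Big)^2\le4\sum_{k\ge0}c_k^2
\]
for nonnegative $c_k$. We apply it with $c_k=s_k$ for $k<k_j$ and $c_k=0$
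otherwise. For $i\le j$ and $2^im\le\nu<2^{i+1}m$, the inner sum is at
least $a_i/\eps$, and the sum of $\nu^{-2}$ over this range is at least
$1/(2^{i+1}m)$. Hence
\[
R_j:=\sum_{i\le j}2^{-i}a_i^2\le8\hat\rho\,Q_{k_j}.
\]
Together with \eqref{aj}, this gives $L_j\le32\hat\rho\,a_j/R_j$. Setting
$R_{-1}=0$, we deduce that
\[
\sum_{i=j}^J2^{-i}L_i^2
\le(32\hat\rho)^2\sum_{i=j}^J\frac{R_i-R_{i-1}}{R_i^2}
\le(32\hat\rho)^2\bigg[\frac1{R_j}
 +\sum_{i=j+1}^J\Big(\frac1{R_{i-1}}-\frac1{R_i}\Big)\bigg]
\le\frac{2048\,\hat\rho^2}{R_j}.
\]
As $\eps\to0$, we have $\hat\rho\to\rho$ and, by \eqref{aj},
$\liminf R_j\ge U_j$. Letting then $J\to\infty$ gives
$U_jV_j\le2048\rho^2$, and so $\rho\ge\mu/46$.

Suppose conversely that $\mu<\infty$, and define
\[
T_j=6\mu2^j,\qquad \tau_j=\sum_{i\le j}T_i<12\mu2^j,\qquad
b_j=2\Delta_j+\frac{\mu L_j}{V_j}.
\]
Let $\psi$ be the function equal to $b_j/T_j$ on $[\tau_{j-1},\tau_j)$,
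where $\tau_{-1}=0$, and consider the AdaGrad-like rule
\begin{equation}\label{rule}
S_k=\sum_{i<k}\|g_i\|^2,\qquad
\lambda_k=\frac1{\|g_k\|^2}\int_{S_k}^{S_{k+1}}\psi(u)\,du,\qquad
x_{k+1}=x_k-\lambda_kg_k,
\end{equation}
which stops if $g_k=0$. The Cauchy--Schwarz inequality gives
$\lambda_k^2\|g_k\|^2\le\int_{S_k}^{S_{k+1}}\psi^2$. For
$f\in\F(L_j,\Delta_j)$, summing \eqref{descent} thus yields
\begin{equation}\label{G}
\Delta_j\ge f(x_0)-f(x_k)\ge G_j(S_k),
\qquad\mbox{where}\qquad
G_j(t)=\int_0^t\big(\psi-\tfrac12L_j\psi^2\big).
\end{equation}
Since $2^{-i}L_i^2=V_i-V_{i+1}$, we have
\[
\sum_{i\le j}\frac{2^{-i}L_i^2}{V_i^2}
\le\sum_{i<j}\Big(\frac1{V_{i+1}}-\frac1{V_i}\Big)+\frac1{V_j}\le\frac2{V_j}.
\]
Using $b_i^2\le8\Delta_i^2+2\mu^2L_i^2/V_i^2$ and $U_j\le\mu^2/V_j$, it
follows that
\[
\int_0^{\tau_j}\psi^2=\sum_{i\le j}\frac{b_i^2}{T_i}
\le\frac1{6\mu}\Big(8U_j+\frac{4\mu^2}{V_j}\Big)\le\frac{2\mu}{V_j},
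\qquad\mbox{and so}\qquad
G_j(\tau_j)\ge b_j-\frac{\mu L_j}{V_j}=2\Delta_j .
\]
For $i\ge j$, we then have $G_j(\tau_i)\ge G_i(\tau_i)\ge2\Delta_j$. As
$G_j$ is affine between consecutive $\tau_i$, it exceeds $\Delta_j$ on the
whole of $[\tau_j,\infty)$, and \eqref{G} forces $S_k<\tau_j$ for every
$k$. Since $S_k\ge k\eps^2$ if $g_0,\ldots,g_{k-1}$ all have norm at least
$\eps$, we arrive at the following conclusion.

\medskip\noindent
\textbf{(C)} \textit{Every forward method satisfies
$\sup_j2^{-j}K(L_j,\Delta_j)\ge\mu/46$. If $\mu$ is finite, the rule
\eqref{rule}, which does not use $\eps$, satisfies
$N(\eps;L_j,\Delta_j)\le12\mu\,2^j\eps^{-2}$ for all $j$ and $\eps$.}

\medskip
Let $\alpha$ and $\beta$ be increasing bijections of $[1,\infty)$. By (C)
and the monotonicity of $K$, some forward method has
$K=O(\alpha(L)+\beta(\Delta))$ for $L,\Delta\ge1$ exactly when $\mu$ is
finite for $L_j=\alpha^{-1}(2^j)$ and $\Delta_j=\beta^{-1}(2^j)$. For
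positive powers, the terms in \eqref{mu} are geometric, and we find that
\[
K=O(L^p+\Delta^q)\mbox{ is attainable}
\quad\Longleftrightarrow\quad p>2\ \mbox{ and }\ \frac1p+\frac1q\le1 .
\]
For $\alpha(L)=L^2\log^p(eL)$ and $\beta(\Delta)=\Delta^2\log^q(e\Delta)$
with $p,q\ge0$, the terms of $V_j$ and $U_j$ are of order $(i+1)^{-p}$ and
$(i+1)^{-q}$, respectively, so that
\[
K=O\big(L^2\log^p(eL)+\Delta^2\log^q(e\Delta)\big)\mbox{ is attainable}
\quad\Longleftrightarrow\quad p>1\ \mbox{ and }\ p+q\ge2 .
\]
AdaGrad's bound is the boundary case $(p,q)=(2,0)$, where $U_j=j+1$ and
$V_j$ is of order $1/(j+1)$. Replacing $\alpha$ by a function of smaller
order makes $jV_j$ tend to infinity, and doing so for $\beta$ makes
$U_j/j$ tend to infinity. Hence \textit{no forward method improves the
order of either term of $L^2\log^2(eL)+\Delta^2$ while keeping the
other}. Taking $\Delta_j$ constant in (C) further shows that
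\textit{no forward method has $K=O(L^2)$ as $L\to\infty$, even for a
single, known value of $\Delta$}.

\section{A polynomial example for AdGD}\label{s-adgd}

The function \eqref{fdef} is tailored to one run. One might therefore hope
that \eqref{adgd} still converges for almost every initialization, or when
its iterates are bounded and $f$ is analytic. To exclude this, we again
prescribe a run and then interpolate, but now make the run periodic and
attracting. (Interpolated cycles are used for the heavy-ball method in
\cite{GTD23}.) Consider the following values, in which the third and
fourth rows of data are the two arguments of the minimum in \eqref{adgd}.
\begin{center}
\begin{tabular}{l|ccccccc}
$k$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\\hline
$x_k$ & 2925 & 12525 & 11565 & 10125 & 7965 & 4005 & $-2925$\\
$g_k$ & $-640$ & 160 & 240 & 360 & 495 & 693 & 640\\
first argument & & $\ge15$ & $6\sqrt{7/5}$ & $6\sqrt2$ & $6\sqrt2$ & $8\sqrt{7/3}$ & 15\\
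second argument & & 6 & 6 & 6 & 8 & 10 & $3465/53$\\
$\lambda_k$ & 15 & 6 & 6 & 6 & 8 & 10 & 15
\end{tabular}
\end{center}
They satisfy \eqref{adgd} whatever the value of $\theta_1\ge0$, and the
last column is the mirror image of the first.

Let $P$ be the Hermite interpolant of degree at most 23 on the twelve
distinct nodes $\pm x_1,\ldots,\pm x_6$ such that
\[
P(\pm x_k)=\pm g_k\quad(1\le k\le6),\qquad
P'(\pm x_1)=\tfrac1{30},\qquad
P'(\pm x_k)=0\quad(2\le k\le6).
\]
It is odd by uniqueness. Define $f$ by $f(0)=0$ and
\[
f'(t)=P(t)+t\prod_{k=1}^6(t^2-x_k^2)^2 .
\]
Then $f$ is an even coercive polynomial of degree 26, and $f'$ satisfies
the same interpolation conditions as $P$.

We now let $(x_1,\lambda_1)=(x,\lambda)$ vary near $z_*=(2925,15)$, and
denote by $\Phi(x,\lambda)=(-x_7,\lambda_7)$ the reflected result of six
iterations on $f$. No minimum in the table is tied, so $\Phi$ is smooth
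near its fixed point $z_*$ and does not depend on $\theta_1$. As $f$ is
even, the subsequent iterations are described by the powers of $\Phi$.
Because $f''$ vanishes at the five intermediate nodes, the Jacobian of
$\Phi$ at $z_*$ can be computed with $g_2,\ldots,g_6$ frozen. Writing
$\gamma=-f'(x)$, we then have $\lambda_2=\lambda\gamma/(2\gamma+320)$, and
$\lambda_3,\ldots,\lambda_7$ equal $1,1,\frac43,\frac53,\frac52$ times
$\lambda_2$. Thus, to first order,
\[
\lambda_7=\frac{5\lambda\gamma}{4(\gamma+160)},\qquad
-x_7=1030\,\lambda_7-x-\lambda\gamma .
\]
At $z_*$ we have $\gamma=640$ and $d\gamma/dx=-1/30$, which gives
\[
\Phi'(z_*)=\begin{pmatrix}-423/640&390\\-1/6400&1\end{pmatrix}.
\]
Its characteristic polynomial $\zeta^2-\frac{217}{640}\zeta-\frac35$ is
negative at $0$ and positive at $\pm1$. Both eigenvalues lie in $(-1,1)$,
and $z_*$ is asymptotically stable.

Finally, the initialization $\theta_0=+\infty$ gives
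$\lambda_1=1/(2|f''(u)|)$ for some $u$ between $x_0$ and $x_1$. Since
$f''(2925)=1/30$, the pair $(x_1,\lambda_1)$ tends to $z_*$ when
$x_0\to2925$ and $\lambda_0\to0$. We conclude as follows.

\medskip\noindent
\textbf{(D)} \textit{There are a coercive univariate polynomial, a
nonempty open interval $I$ and $\bar\lambda>0$ such that, for every
$x_0\in I$ and $\lambda_0\in(0,\bar\lambda)$, the iterates of AdGD converge
to a cycle of period twelve and satisfy $|g_k|\ge150$ for all $k$.}

\medskip
Modifying $f$ outside a large interval makes its gradient globally
Lipschitz continuous without changing these runs.

\section{A random stepsize}\label{s-random}

The function \eqref{fdef} rises where the method is known not to look.
This suggests choosing the steplength at random, so that the next gradient
carries unbiased information on the change in $f$. This identity was used
for nonsmooth problems in \cite{CMO23,ZC24}; here it serves to make a
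curvature estimate reliable. Let $\delta>0$ and $M_0=0$, let the $\xi_k$ be
independent and uniform on $(0,1)$, and iterate
\begin{align}
\lambda_k&=\min\Big\{\frac1{M_k},\frac{\delta}{\|g_k\|}\Big\},\qquad
x_{k+1}=x_k-\xi_k\lambda_kg_k,\label{r1}\\
M_{k+1}&=\max\Big\{\frac{\|g_{k+1}-g_k\|}{\|x_{k+1}-x_k\|},\;
M_k-\frac{\lambda_k\|g_k\|^2}{3\delta^2}\Big\},\label{r2}
\end{align}
with $1/0=\infty$, until the first index $k_\eps$ at which $\|g_k\|<\eps$.
Like AdGD, this rule uses one gradient per iteration, never rejects a
step, and lets $\lambda_k$ both increase and decrease.

Let $f\in\F(L,\Delta)$, so that $0\le M_k\le L$. Put
$w_k=\lambda_k\|g_k\|^2$ and
\[
e_k=M_{k+1}-M_k+\frac{w_k}{3\delta^2},
\]
and note that $e_k\ge0$ by \eqref{r2} and that $M_{k+1}\le M_k+e_k$. Let
$\E_k$ denote expectation with respect to $\xi_k$ given the past, and set
$\phi(u)=f(x_k-u\lambda_kg_k)$. Integration by parts gives
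\[
\E_k[f(x_{k+1})]-f(x_k)=\int_0^1(1-u)\phi'(u)\,du
=\E_k\big[(1-\xi_k)\phi'(\xi_k)\big],
\]
while \eqref{r2} gives
\[
\phi'(\xi_k)=-\lambda_kg_k^Tg_{k+1}
\le-w_k+\xi_k\lambda_k^2\|g_k\|^2(M_k+e_k).
\]
We have $\lambda_kM_k\le1$ and $\lambda_k\|g_k\|\le\delta$. Moreover,
$\xi_k(1-\xi_k)$ has mean $1/6$ and is at most $1/4$. Therefore
\[
\E_k[f(x_{k+1})]-f(x_k)
\le-\frac{w_k}2+\frac{w_k}6+\frac{\delta^2}4\E_k[e_k]
=-\frac{w_k}4+\frac{\delta^2}4\E_k[M_{k+1}-M_k].
\]
The event $\{k<k_\eps\}$ is determined before $\xi_k$ is drawn, and all
quantities are integrable because the steps have length at most $\delta$.
Summing over $k<\min\{k_\eps,m\}$, taking expectations and letting
$m\to\infty$, we obtain $\E\sum_{k<k_\eps}w_k\le4\Delta+L\delta^2$. Since
$w_k\ge\min\{\eps^2/L,\delta\eps\}$ for $k<k_\eps$, this proves our last
result.

\medskip\noindent
\textbf{(E)} \textit{For all $L,\Delta,\delta,\eps>0$ and
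$f\in\F(L,\Delta)$, the rule \eqref{r1}--\eqref{r2} satisfies}
\[
\E[k_\eps]\le(4\Delta+L\delta^2)\,
\max\Big\{\frac L{\eps^2},\frac1{\delta\eps}\Big\}.
\]
\textit{With $\delta=\sqrt\eps$ and expected iteration counts in
\eqref{NK}, it has $K(L,\Delta)\le4L\Delta$ for all $L$ and $\Delta$.}

\medskip
By (A), no deterministic gradient-only method has this property. The
choice of $\delta$ is not delicate: the bound is at most
$5L\Delta\eps^{-2}$ throughout the range
$\eps/L\le\delta\le\sqrt{\Delta/L}$, which widens as $\eps$ decreases.

Observe that higher derivatives, unlike randomness, do not help. Replacing
$\omega$ by $\max\{0,\omega-\eta\}$ in \eqref{fdef} makes $f$ affine near
every iterate and changes $\inf f$ arbitrarily little as $\eta\to0$. Thus
\eqref{key}, and the lower bounds in (A)--(C), also hold for methods which
receive derivatives of all orders wherever they exist, but no function
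values.

Finally, (B) and (C) concern methods which run until they succeed. They do
not cover a method which is given a budget $T$ and only promises
$\min_{k\le T}\|g_k\|^2\le\rho L\Delta/T$ for $(L,\Delta)\in[1,\kappa]^2$.
Running such a method with $T=1,2,4,\ldots$ gives $K\le4\rho L\Delta$, so
that (A) still forces $\rho\ge\frac18\log\kappa$. This order is attained by
a learning-rate warm-up. Indeed, let $r=\lceil\log_2\kappa\rceil+1$ and, for
$T\ge r$, use each of the stepsizes $2^{1-r},\ldots,\frac12,1$ in turn for
$\lfloor T/r\rfloor$ iterations. One of them lies in $(1/(2L),1/L]$ and the
earlier ones do not increase $f$, so that \eqref{descent} gives
$\min_{k\le T}\|g_k\|^2\le4L\Delta/\lfloor T/r\rfloor$.

\end{document}
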